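\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Demiclosedness and splitting methods\\
for sums of accretive operators\\ in uniformly convex spaces}}
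\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In 2009, H.H.\ Bauschke deduced from Browder's demiclosedness principle a
closedness property of finite families of maximal monotone operators on a
Hilbert space. It frees the splitting methods of Eckstein and Svaiter from
the hypothesis that the sum be maximal. Browder's principle holds in every
uniformly convex space, and we ask what carries over to $m$-accretive
operators there. The closedness property survives for everywhere defined
operators that are uniformly continuous on bounded sets. In general it
fails. For suitable uniformly convex and uniformly smooth norms on $\ell^2$,
arbitrarily close to the usual one, every closed subset of a fixed
infinite-dimensional subspace is the zero set of a sum of two $m$-accretive
operators. Moreover, no deterministic method based on resolvent evaluations
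converges, even weakly, to a zero of every solvable sum. In terms of power
types the threshold is exact: all spaces with smoothness of power type
$p\in\left]1,2\right]$ and convexity of power type $q\ge 2$ admit a method
that converges for every solvable sum if and only if $p=q=2$. For
$m$-accretive sums, such a method exists for all $p$ and $q$.
\end{abstract}

\noindent
In all that follows, $X$ is a real Banach space with norm $\|\cdot\|$, the
pairing with its dual is $\scal{\cdot}{\cdot}$, and $\weakly$ stands for
weak convergence. Background can be found in \cite{Barbu,GoeRei}. An
operator $A\colon X\rightrightarrows X$ with graph $\gr A$ is
\emph{accretive} if its resolvents $J_{\lambda A}=(\Id+\lambda A)^{-1}$,
$\lambda>0$, are single-valued and nonexpansive. It is
\emph{$m$-accretive} if they are also everywhere defined. If $X$ is smooth,
with normalized duality mapping $j$, accretivity means that
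$\scal{y-y'}{j(x-x')}\ge0$ for $(x,y),(x',y')\in\gr A$. On a Hilbert space,
the $m$-accretive operators are the maximal monotone ones. For
$1<p\le2\le q<\infty$, we say that $X$ is \emph{of class $(p,q)$} if its
modulus of smoothness is $O(\tau^p)$ and its modulus of convexity is at
least a positive multiple of $\tau^q$.

Given $m$-accretive operators $A_1,\ldots,A_N$, we write $Z$ for the zero
set of their pointwise sum. An \emph{approximating sequence} consists of
bounded sequences $(x_{i,n},y_{i,n})_{n}$ in $\gr A_i$, $1\le i\le N$, with
$x_{i,n}-x_{1,n}\to0$ and $\sum_iy_{i,n}\to0$. Bauschke
\cite[Corollary~3]{Bau09} proved that in a Hilbert space every approximating
sequence satisfies
\begin{equation}\label{e:principle}
(\forall i)\;\;(x_{i,n},y_{i,n})\weakly(z,w_i)
\qquad\Longrightarrow\qquad(\forall i)\;\;w_i\in A_iz .
\end{equation}
A \emph{splitting method} is a deterministic procedure that, at each step
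$n$, selects an index $i$, a number $\lambda>0$ and a point $v\in X$,
receives the answer $J_{\lambda A_i}v$, and proposes a point $z_n\in X$. Its
selections and proposals may be arbitrary functions of the answers received
so far. We first prove the negative results and then the positive ones.
Corollary~\ref{c:main} combines them.

The counterexamples live in three renormings of Hilbert space. Let
$H=\ell^2$, with unit vectors $e_n$, and let $|\cdot|$ denote every Hilbert
norm. Fix a small $\eps>0$ and one of the following sets of parameters:
\begin{itemize}
\item[(a)] $\KK=\{1,2,\ldots\}$, \ $M_k=16^k$, \ $m_k=1$;
\item[(b)] $\KK=\{1,2,\ldots\}$, \ $M_k=1$, \ $m_k=16^{-k}$;
\item[(c)] $\KK=\{1\}$, \ $M_1=m_1=1$.
\end{itemize}
Points of the Hilbert sum $\HH=H\oplus\bigoplus_{k\in\KK}(H\times\RR)$ are
written $\xi=(x,\eta)$, where $\eta=(\eta_k)_{k\in\KK}$ and
$\eta_k=(s_k,t_k)$. Put $\eps_k=2^{-k}\eps$, $r_k=2^{-k^2}\eps$,
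$\delta_k=r_k\sqrt{m_k}$, and
$\gamma_r(v)=\frac12|v|^2-\frac12(|v|-r)_+^2$. For $(s,t)\in H\times\RR$,
define
\begin{equation}\label{e:blocks}
\begin{aligned}
\rho_k(s,t)&=(M_k|s|^2+m_kt^2)^{1/2},\\
g_k(s,t)&=\tfrac12(|s|^2+t^2)+(M_k-1)\gamma_{r_k}(s)-(1-m_k)\gamma_{r_k}(t),\\
V_k(s,t)&=\eps_k\sqrt{M_k}\,\rho_k(s,t)\,
\big(1-\rho_k(s,t)/\delta_k\big)_+^2\;s .
\end{aligned}
\end{equation}
On $\Omega=\{\xi\in\HH: |\xi|<2\}$, consider the even functions
\begin{equation}\label{e:Phi}
\Phi_0(\xi)=\tfrac12|x|^2+\sum_kg_k(\eta_k),\qquad
\Phi(\xi)=\Phi_0(\xi)+\sum_k\scal{x}{V_k(\eta_k)} .
\end{equation}
The last sum is not twice differentiable along $H\times\{0\}$. This will
produce a first-order gain in the accretivity inequality, and the gain will
absorb an arbitrary Lipschitz perturbation.

\begin{lemma}\label{l:norm}
For all sufficiently small $\eps>0$, the set
$U=\{\xi\in\Omega:\Phi(\xi)\le\frac12\}$ is the closed unit ball of a norm
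on $\HH$ with $\|\xi\|=(1+O(\eps))|\xi|$ uniformly in $\xi$. The space
$X=(\HH,\|\cdot\|)$ is of class $(p,2)$ for every $p<2$ in
case~\textup{(a)}, of class $(2,q)$ for every $q>2$ in case~\textup{(b)},
and of class $(2,2)$ in case~\textup{(c)}. Furthermore,
$\|(x,\eta)\|\ge\|(x,0)\|=|x|$. If $\|\xi\|=1$, then $j(\xi)$ is a positive
multiple of $\nabla\Phi(\xi)$, and
\begin{equation}\label{e:damp}
(\forall k\in\KK)\quad
\scal{\eta_k}{\nabla_{\eta_k}\Phi(\xi)}\ge\tfrac12m_k|\eta_k|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $\gamma_r$ is the projector onto the ball of radius $r$.
Hence $\gamma_r$ and $g_k-\frac12m_k|\cdot|^2$ are convex. We have
$g_k=\frac12\rho_k^2$ where $|\eta_k|\le r_k$, and $V_k=0$ where
$|\eta_k|\ge r_k$. Also
\[
V_k(s,t)=\eps_k\delta_k^2\,
V\big(\sqrt{M_k}\,s/\delta_k,\sqrt{m_k}\,t/\delta_k\big),
\quad\text{where}\quad
V(\zeta)=|\zeta|(1-|\zeta|)_+^2\,s\;\text{ for }\zeta=(s,t).
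\]
The map $V$ is continuously differentiable. Since
$\zeta\mapsto\zeta\otimes\zeta/|\zeta|$ is Lipschitz, an absolute constant
$\Lambda$ bounds both the norm and the Lipschitz constant of $V'$. On
$\Omega$, the $k$th term of $\Phi-\frac12|\cdot|^2$ and its gradient are
therefore $O(16^kr_k)$. Thus $\Phi$ can be differentiated term by term, its
gradient is continuous and bounded, and $\Phi=\frac12|\cdot|^2+O(\eps)$ on
$\Omega$.

Restrict $\scal{x}{V_k(\eta_k)}$ to a segment in $\Omega$ with direction
$h=(h_0,(h_k)_k)$. The restriction has a Lipschitz derivative. Almost
everywhere, its second derivative vanishes if $|\eta_k|\ge r_k$, and
otherwise has absolute value at most
\[
\eps_k\Lambda\big(2|h_0|\rho_k(h_k)+2\rho_k(h_k)^2\big)
\le\eps_k\Lambda\big(|h_0|^2+3\rho_k(h_k)^2\big).
\]
In the latter region, $\rho_k(h_k)^2$ is the second derivative of $g_k$
along the segment. So if $6\eps\Lambda\le1$, the functions
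$2^{-k-2}|x|^2+\frac12g_k(\eta_k)\pm\scal{x}{V_k(\eta_k)}$ are convex on
$\Omega$. Summation gives
\begin{equation}\label{e:sandwich}
\Phi-\tfrac12\Phi_0\;\text{ and }\;\tfrac32\Phi_0-\Phi
\;\text{ are convex on }\Omega .
\end{equation}
Consequently $U$ is the unit ball of a norm with
$\|\xi\|=(1+O(\eps))|\xi|$, whose unit sphere is $\{\Phi=\frac12\}$. Since
$\nabla_{\eta_k}\Phi$ vanishes where $\eta_k=0$, \eqref{e:sandwich} also
implies \eqref{e:damp}.

Write $\Delta_hf(\xi)=f(\xi+h)+f(\xi-h)-2f(\xi)$. We claim that, for each
pair $(p,q)$ in the statement, there is $a>0$ such that
\begin{equation}\label{e:second}
a|h|^q\le\Delta_h\Phi(\xi)\le a^{-1}|h|^p
\qquad\text{whenever }\xi\pm h\in\Omega .
\end{equation}
By \eqref{e:sandwich}, it suffices to estimate $D=\Delta_h\Phi_0(\xi)$. Note
that $|h|<2$ and that $0\le\Delta_v\gamma_r\le\min\{|v|^2,2r|v|\}$. In
case~(c), $D=|h|^2$. In case~(a),
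\[
|h|^2\le D\le|h|^2+|h|^p\sum_k16^k(2r_k)^{2-p},
\]
and the series converges. In case~(b), $D=|h_0|^2+\sum_kD_k\le|h|^2$, where
\[
D_k=\Delta_{h_k}g_k(\eta_k)\ge
\max\big\{16^{-k}|h_k|^2,\;|h_k|^2-2r_k|h_k|\big\}.
\]
If $|h_k|\ge4r_k$, then $|h_k|^2\le2D_k$. Otherwise
$|h_k|^2\le(16^kD)^{2/q}(4r_k)^{2-4/q}$. Summing over $k$ yields
$|h|^2=O(D^{2/q})$. This proves \eqref{e:second}.

It remains to pass from $\Phi$ to the norm. If $\|\xi\pm h\|=1$, then
\eqref{e:second} and the Lipschitz continuity of $\Phi$ give
$a|h|^q\le1-2\Phi(\xi)=O(1-\|\xi\|)$. This is the bound on the modulus of
convexity. Now let $\|\xi\|=1$. By convexity,
$\scal{\xi}{\nabla\Phi(\xi)}\ge\frac12$, and
$f=\nabla\Phi(\xi)/\scal{\xi}{\nabla\Phi(\xi)}$ is a norming functional of
$\xi$. For small $h\in\ker f$, we have $\|\xi\pm h\|\ge1$. Convexity and
$\Phi(0)=0$ then give
\[
\|\xi+h\|\le2\Phi(\xi+h)\le1+2\Delta_h\Phi(\xi)\le1+2a^{-1}|h|^p .
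\]
An arbitrary small $h$ is the sum of $\scal hf\xi$ and an element of
$\ker f$. By homogeneity, $\|\xi+h\|\le1+\scal hf+O(\|h\|^p)$, uniformly in
$\xi$. This bounds the modulus of smoothness and shows that $f=j(\xi)$.
Finally, $\Phi(x,0)=\frac12|x|^2$ and $\nabla\Phi(x,0)=(x,0)$, whence
$\|(x,\eta)\|\ge\|(x,0)\|=|x|$.
\end{proof}

\begin{theorem}\label{t:operators}
Let $X$ be one of the spaces of Lemma~\ref{l:norm}. Set $P(x,\eta)=(x,0)$
and $\beta_k=2\eps_k^{-1}\sqrt{m_k/M_k}$. The operator $B$ with graph
$\ran P\times\ker P$ is $m$-accretive, and all its resolvents equal $P$.
There are numbers $\kappa_k\ge2^k$ such that, for every $1$-Lipschitz
function $\omega\colon H\to\RR$, the operator
\begin{equation}\label{e:A}
A_\omega(x,\eta)=\Big(-\sum_k\beta_kM_ks_k,\;
\big(\beta_kx+\kappa_ks_k,\;\omega(x)+\kappa_kt_k\big)_{k\in\KK}\Big),
\end{equation}
defined where $(\kappa_ks_k)_k$ and $(\omega(x)+\kappa_kt_k)_k$ are square
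summable, is $m$-accretive. In cases~\textup{(a)} and~\textup{(b)}, both the
domain and the zero set of $A_\omega+B$ equal $\omega^{-1}(0)\times\{0\}$.
\end{theorem}

\begin{proof}
The resolvents of $B$ equal $P$ by definition, and $P$ is nonexpansive by
Lemma~\ref{l:norm}.

Let $\xi=(x,\eta)$ satisfy $\|\xi\|=1$, let $d\in\RR$ satisfy $|d|\le|x|$,
and set
\[
E_k=-\beta_kM_k\scal{s_k}{\nabla_x\Phi(\xi)}
+\beta_k\scal{x}{\nabla_{s_k}\Phi(\xi)}+d\,\partial_{t_k}\Phi(\xi).
\]
We claim that there are constants $c_k$, independent of $\xi$ and $d$, with
\begin{equation}\label{e:Ek}
E_k\ge-c_k|\eta_k|\,|\eta| .
\end{equation}
If $\eta_k=0$, then $E_k=0$. So assume that $\rho=\rho_k(\eta_k)>0$, and put
$\theta=1+\eps_k\sqrt{M_k}\scal{x}{s_k}/\rho$. Since $|x|\le1$, we have
$\theta\in[0,2]$. With constants that may depend on $k$ and $\eps$,
\begin{align*}
\nabla_x\Phi(\xi)&=x+O(|\eta|),\\
\nabla_{s_k}\Phi(\xi)&=\theta M_ks_k+\eps_k\sqrt{M_k}\,\rho\,x+O(|\eta_k|^2),\\
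\partial_{t_k}\Phi(\xi)&=\theta m_kt_k+O(|\eta_k|^2).
\end{align*}
The first formula holds because $|V_l(\eta_l)|\le4^lr_l|\eta_l|$ for all
$l$. The other two follow by differentiating \eqref{e:blocks} when
$\rho\le\delta_k$, and from the boundedness of all terms when
$\rho>\delta_k$. Now $(\theta-1)\scal{x}{s_k}\ge0$,
$|\theta m_kt_k|\le2\sqrt{m_k}\,\rho$, and
$\beta_k\eps_k\sqrt{M_k}=2\sqrt{m_k}$. Therefore
\[
E_k\ge2\sqrt{m_k}\,\rho\,\big(|x|^2-|x|\big)-O(|\eta_k|\,|\eta|).
\]
Since $0\le1-|x|\le\|(0,\eta)\|=O(|\eta|)$, this proves \eqref{e:Ek}.

Choose
\[
\kappa_k\ge\max\big\{2(1+2^kc_k^2)/m_k,\;2^k(1+\beta_kM_k)\big\}.
\]
Then the series in \eqref{e:A} converges absolutely on the stated domain.
Moreover, $(\beta_k)_k$ is square summable, because $\beta_k=2^{1-k}/\eps$
in cases~(a) and~(b). Hence $A_\omega$ takes its values in $X$. Let
$\xi'\ne\xi''$ lie in its domain, and put $\sigma=\|\xi'-\xi''\|$,
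$\xi=(\xi'-\xi'')/\sigma$ and $d=(\omega(x')-\omega(x''))/\sigma$. Then
$|d|\le|x|$, and \eqref{e:damp} and \eqref{e:Ek} give
\begin{align*}
\sigma^{-1}\scal{A_\omega\xi'-A_\omega\xi''}{\nabla\Phi(\xi)}
&=\sum_k\big(E_k+\kappa_k\scal{\eta_k}{\nabla_{\eta_k}\Phi(\xi)}\big)\\
&\ge\sum_k\big((1+2^kc_k^2)|\eta_k|^2-c_k|\eta_k||\eta|\big)\\
&\ge\sum_k\big(|\eta_k|^2-2^{-k-2}|\eta|^2\big)\ge0 .
\end{align*}
Thus $A_\omega$ is accretive. Given $\lambda>0$ and $(x',\eta')\in X$,
define $x$ by
\begin{equation}\label{e:res1}
\Big(1+\sum_k\frac{\lambda^2\beta_k^2M_k}{1+\lambda\kappa_k}\Big)x
=x'+\sum_k\frac{\lambda\beta_kM_k}{1+\lambda\kappa_k}\,s_k',
\end{equation}
and then set
\begin{equation}\label{e:res2}
s_k=\frac{s_k'-\lambda\beta_kx}{1+\lambda\kappa_k},\qquad
t_k=\frac{t_k'-\lambda\omega(x)}{1+\lambda\kappa_k}.
\end{equation}
By the choice of $\kappa_k$, the series converge, and $(\kappa_ks_k)_k$ and
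$(t_k)_k$ are square summable. So is the sequence
$\omega(x)+\kappa_kt_k=(t_k'-t_k)/\lambda$. Substitution shows that
$(\Id+\lambda A_\omega)(x,\eta)=(x',\eta')$. Hence $A_\omega$ is
$m$-accretive.

If $\KK$ is infinite, then $(x,0)$ belongs to the domain of $A_\omega$
exactly when $\omega(x)=0$. In that case
$A_\omega(x,0)=(0,(\beta_kx,0)_k)\in\ker P$, so $(x,0)$ is a zero of
$A_\omega+B$.
\end{proof}

\begin{corollary}\label{c:fail}
In the spaces~\textup{(a)} and~\textup{(b)}, the following hold for pairs of
$m$-accretive operators.
\begin{enumerate}
\item Every closed subset of $H\times\{0\}$ occurs as $Z$.
\item Some pair has an approximating sequence that converges weakly to the
origin, although $\dist(0,Z)=1$.
\item Some pair with disjoint domains has an approximating sequence.
\end{enumerate}
In the space~\textup{(c)}, the implication \eqref{e:principle} fails for a
pair in which $A_1\colon X\to X$ is Lipschitz and $A_1+A_2$ is
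$m$-accretive.
\end{corollary}

\begin{proof}
We use the pairs $(A_\omega,B)$. For (i), let $\omega$ be the distance to
the given set, or $\omega\equiv1$ if the set is empty. Next, put
\[
\xi_n=\big(e_n,(0,-\omega(e_n)/\kappa_k)_k\big),\qquad
u_n=A_\omega\xi_n=\big(0,(\beta_ke_n,0)_k\big).
\]
If $\omega(e_n)\to0$, then $(\xi_n,u_n)\in\gr A_\omega$ and
$(P\xi_n,-u_n)\in\gr B$ form a weakly null approximating sequence. The
choice $\omega(x)=1-|x|$ gives (ii). The strictly positive function
$\omega(x)=\inf_{n\ge1}(|x-e_n|+1/n)$ gives (iii).

In case~(c), take $\omega(x)=|x|$. Then $A_\omega$ is Lipschitz and
$A_\omega+B=B$. The points $(e_n,0,0)$ are zeros of the sum, and
$A_\omega(e_n,0,0)=(0,\beta_1e_n,1)\weakly(0,0,1)$. However,
$A_\omega(0,0,0)=(0,0,0)$.
\end{proof}

\begin{corollary}\label{c:nomethod}
Let $X$ be the space~\textup{(a)} or~\textup{(b)}. For every splitting
method for two operators on $X$, there is a pair of $m$-accretive operators
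with $\varnothing\ne Z\subseteq U$ for which the proposals do not converge
weakly to a point of $Z$.
\end{corollary}

\begin{proof}
Index the unit vectors of $H$ by the finite sequences $\nu$ of natural
numbers. For $\alpha\in\NN^\NN$, put
$x_\alpha=\sum_{k\ge1}2^{-k}e_{\alpha|k}$. If $\alpha$ and $\alpha'$ first
differ in the $k$th place, then $2^{-k}\le|x_\alpha-x_{\alpha'}|\le2^{1-k}$.
Hence the set $F$ of all $x_\alpha$ is a closed subset of the unit ball of
$H$. Let $F_\nu$ consist of those $x_\alpha$ for which $\alpha$ extends
$\nu$, and let $|\nu|$ be the length of $\nu$. For a tree $T$ on $\NN$,
define
\[
\omega_T(x)=\max\Big\{\dist(x,F),\;
\sup_{\nu\notin T}\big(2^{-|\nu|-1}-\dist(x,F_\nu)\big)_+\Big\},
\]
where an empty supremum is $0$. This function is $1$-Lipschitz, and it
vanishes exactly at the points $x_\alpha$ for which $\alpha$ is an infinite
branch of $T$. It is a Borel function of $(T,x)$, the trees being viewed as
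points of $2^{\NN^{<\NN}}$. For fixed $x$, at most one $\nu$ of each length
can contribute a positive term. The supremum is therefore attained or zero,
and $T\mapsto\omega_T(x)$ has countable range.

Run the method on $(A_{\omega_T},B)$. We claim that the list of the first
$n$ answers is a Borel function of $T$ with countable range. Suppose that
this holds for some $n$. On each of the countably many Borel sets on which
the list is constant, the next query is constant too. By \eqref{e:res1} and
\eqref{e:res2}, the answer to it depends on $T$ at most through one value
$\omega_T(x)$, where $x$ is determined by the query. The claim follows by
induction.

Thus each proposal $z_n$ is a Borel function of $T$. Weak convergence in $X$
amounts to boundedness and convergence of countably many coordinates. Hence
the trees for which $(z_n)_n$ converges weakly to a point of
$\omega_T^{-1}(0)\times\{0\}$ form a Borel set. Each of these trees has an
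infinite branch. But the set of all trees with an infinite branch is
complete analytic \cite[Theorem~27.1]{Kechris}, and so it is not Borel. The
method therefore fails for some tree with an infinite branch.
\end{proof}

We turn to the positive results.

\begin{lemma}\label{l:average}
Let $\mathcal S$ be a nonempty set of weakly null sequences in a uniformly
convex space. Suppose that, whenever $(v_n)_n\in\mathcal S$ and an index
$n'>n$ is chosen for each $n$, some member of $\mathcal S$ differs from
$(\frac12(v_n+v_{n'}))_n$ by a norm null sequence. Then
$\inf_{(v_n)\in\mathcal S}\limsup_n\|v_n\|=0$.
\end{lemma}

\begin{proof}
Let $\delta$ be the modulus of convexity, and put
$\theta=\max\{\frac34,1-\delta(\frac12)\}<1$. Take $(v_n)_n\in\mathcal S$
and $R>\limsup\|v_n\|$. If $\|v_n\|>R/2$, weak lower semicontinuity of the
norm provides $n'>n$ with $\|v_n-v_{n'}\|>R/2$. Otherwise let $n'=n+1$. For
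large $n$, we obtain $\|\frac12(v_n+v_{n'})\|\le\theta R$ in both cases. So
the infimum is at most $\theta$ times itself.
\end{proof}

\begin{theorem}\label{t:continuous}
Let $X$ be uniformly convex, and let $A_1,\ldots,A_N\colon X\to X$ be
accretive and uniformly continuous on bounded sets. Then every approximating
sequence satisfies \eqref{e:principle}.
\end{theorem}

\begin{proof}
By Martin's theorem \cite{Martin}, every continuous accretive map
$F\colon X\to X$ is $m$-accretive. Since
$J_{\lambda F}x=x-\lambda Fx+o(\lambda)$ and $J_{\lambda F}$ is
nonexpansive, we have $\scal{Fx-Fx'}{f}\ge0$ for \emph{every} norming
functional $f$ of $x-x'$. Hence sums of such maps are accretive, even if $X$
is not smooth.

By uniform continuity, we may assume that $x_{i,n}=x_n$ for all $i$. Fix
$i$, and put $A=A_i$, $w=w_i$ and $A'=\sum_{l\ne i}A_l$. We claim that any
two bounded sequences with $(A+A')x_n\to0$ and $(A+A')x_n'\to0$ satisfy
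\begin{equation}\label{e:affine}
A\bar x_n-\tfrac12(Ax_n+Ax_n')\to0,
\quad\text{where }\bar x_n=\tfrac12(x_n+x_n').
\end{equation}
The idea is to average $A'$ with its reflection about $\bar x_n$. The maps
\[
F_nh=A(\bar x_n+h)-\tfrac12(Ax_n+Ax_n')
+\tfrac12\big(A'(\bar x_n+h)-A'(\bar x_n-h)\big)
\]
are continuous and accretive. With $a_n=\frac12(x_n-x_n')$, we have
$F_n(\pm a_n)=\pm d_n$, where
$d_n=\frac12((A+A')x_n-(A+A')x_n')\to0$. The points $h_n=J_{F_n}0$ thus
satisfy $\|a_n\pm h_n\|\le\|a_n+d_n\|$. Uniform convexity forces $h_n\to0$,
and so $F_nh_n=-h_n\to0$. As the $F_n$ are equicontinuous at $0$, it follows
that $F_n0\to0$. This is \eqref{e:affine}. By symmetry, \eqref{e:affine}
also holds for $A'$, and hence $(A+A')\bar x_n\to0$.

Let $\mathcal S$ consist of all weakly null sequences $(x_n-z,Ax_n-w)_n$
with $(A+A')x_n\to0$, in the uniformly convex space $X\oplus_2X$. We have
just verified the hypothesis of Lemma~\ref{l:average}. Hence $(z,w)$ lies in
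the norm closure of $\gr A$, which means that $Az=w$.
\end{proof}

Suppose next that $X$ is of class $(2,2)$. By \cite{Xu}, there are $c,L>0$
such that, for all $u,v\in X$ and $t\in[0,1]$,
\begin{gather}
\scal{u-v}{j(u)-j(v)}\ge c\|u-v\|^2,\qquad
\|j(u)-j(v)\|\le L\|u-v\|,\label{e:bilip}\\
\|(1-t)u+tv\|^2\le(1-t)\|u\|^2+t\|v\|^2-ct(1-t)\|u-v\|^2.\label{e:strong}
\end{gather}
Let $A_1,\ldots,A_N$ be $m$-accretive. For $\mu\in\left]0,1\right]$ and
$h\in X$, set
\begin{equation}\label{e:G}
b_i=\mu^{-2}\big(h-J_{\mu^2A_i}h\big)\in A_i(h-\mu^2b_i),\qquad
G_\mu h=h+\mu^{-1}\sum_ib_i,
\end{equation}
and write $|b|^2=\sum_i\|b_i\|^2$. The equation $G_\mu h=a$ says that $h$ is
the fixed point of the contraction
\begin{equation}\label{e:contraction}
h\mapsto(\mu^3+N)^{-1}\Big(\mu^3a+\sum_iJ_{\mu^2A_i}h\Big).
\end{equation}
It therefore has a unique solution, which depends nonexpansively on $a$.

\begin{lemma}\label{l:energy}
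Let $X$ be of class $(2,2)$. For every approximating sequence there is
$R\ge0$ such that, for each fixed $\mu$ and uniformly for $h$ in bounded
sets,
\begin{equation}\label{e:energy}
\|h-x_{1,n}\|^2\le\|G_\mu h-x_{1,n}\|^2+c\mu\big(R^2-|b|^2\big)+o(1)
\quad\text{as }n\to\infty .
\end{equation}
For every $z\in Z$ there is $R\ge0$ such that \eqref{e:energy} holds with
$z$ in place of $x_{1,n}$ and without the error term.
\end{lemma}

\begin{proof}
Put $v=h-x_{1,n}$ and $Y=\sup_n(\sum_i\|y_{i,n}\|^2)^{1/2}$. Accretivity and
\eqref{e:bilip} yield
\begin{align*}
0&\le\sum_i\scal{b_i-y_{i,n}}{j(h-\mu^2b_i-x_{i,n})}\\
&=\sum_i\scal{b_i}{j(v)}
+\sum_i\scal{b_i-y_{i,n}}{j(v-\mu^2b_i)-j(v)}+o(1)\\
&\le\mu\scal{G_\mu h-h}{j(v)}-c\mu^2|b|^2+L\mu^2Y|b|+o(1).
\end{align*}
We have $2\scal{G_\mu h-h}{j(v)}\le\|G_\mu h-x_{1,n}\|^2-\|v\|^2$. With
$R=LY/c$, we also have $2LY|b|\le c(R^2+|b|^2)$. This gives
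\eqref{e:energy}. For the last assertion, use a constant approximating
sequence.
\end{proof}

Consider the following method. Start from $a_0=0$, $\mu_0=1$ and $u_{k,0}=0$
for $k\ge1$. Round $n\in\NN$ has three steps.
\begin{itemize}
\item[1.] Iterate \eqref{e:contraction}, with $\mu=\mu_n$ and $a=a_n$, until
a point $h_n$ with $\|G_{\mu_n}h_n-a_n\|\le2^{-n}$ is reached. Propose
$h_n$, and let $b_n=(b_{i,n})_i$ be the associated vector in \eqref{e:G}.
\item[2.] If $|b_n|\le\mu_0+\cdots+\mu_n$, call the round \emph{successful}
and set $\mu_{n+1}=\mu_n/2$. Otherwise set $\mu_{n+1}=\mu_n$.
\item[3.] Let $I_n=\{k\in\{1,\ldots,n\}:\|h_n-u_{k,n}\|>1/k\}$, and set
\[
a_{n+1}=h_n+\sum_{k\in I_n}2^{-k-1}(u_{k,n}-h_n),\qquad
u_{k,n+1}=\begin{cases}\frac12(u_{k,n}+h_n),&k\in I_n,\\
u_{k,n},&k\notin I_n.\end{cases}
\]
\end{itemize}
Each round uses finitely many resolvent evaluations, and the constants $c$
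and $L$ need not be known.

\begin{theorem}\label{t:quadratic}
Let $X$ be of class $(2,2)$, and let $A_1,\ldots,A_N$ be $m$-accretive.
\begin{enumerate}
\item The set $Z$ is convex.
\item For every approximating sequence, the minimizer of
$\limsup_n\|\cdot-x_{1,n}\|^2$ belongs to $Z$. If moreover
$x_{1,n}\weakly z$, then $z$ belongs to the norm closure of $Z$.
\item If $Z\ne\varnothing$, then the points $h_n$ proposed by the method
above converge in norm to a point of $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
The space is reflexive, $j$ is continuous, and an $m$-accretive operator has
no proper accretive extension. Passing to weak cluster points of the
$y_{i,n}$, we therefore see that
\begin{equation}\label{e:closed}
\text{if an approximating sequence has $x_{1,n}\to a$ in norm, then $a\in Z$.}
\end{equation}

(i) and (ii): Let $\phi$ be either $\limsup_n\|\cdot-x_{1,n}\|^2$ or
$(1-t)\|\cdot-z_0\|^2+t\|\cdot-z_1\|^2$, where $z_0,z_1\in Z$ and
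$t\in[0,1]$. By \eqref{e:strong}, $\phi$ has a unique minimizer $a$, and
$\phi\ge\phi(a)+c\|\cdot-a\|^2$. In the second case $a=(1-t)z_0+tz_1$,
because the derivative of $\phi$ vanishes there. Apply Lemma~\ref{l:energy}
with $h=G_\mu^{-1}a$. For some $R$ independent of $\mu$, it gives
$\phi(h)\le\phi(a)+c\mu(R^2-|b|^2)$, and hence
\begin{equation}\label{e:near}
\|h-a\|^2+\mu|b|^2\le\mu R^2 .
\end{equation}
As $\mu\to0$, the $b_i$ stay bounded, $h-\mu^2b_i\to a$, and
$\sum_ib_i=\mu(a-h)\to0$. By \eqref{e:closed}, $a\in Z$.

Now suppose that $x_{1,n}\weakly z$. Choose indices $n'>n$, and let
$\bar x_n=\frac12(x_{1,n}+x_{1,n'})$. Repeat the argument with
$\phi=\frac12\|\cdot-x_{1,n}\|^2+\frac12\|\cdot-x_{1,n'}\|^2$. For each
fixed $\mu$, we obtain \eqref{e:near} with $a=\bar x_n$, up to an error that
tends to $0$ as $n\to\infty$. Let $\mu$ tend to $0$ with $n$, so slowly that
the error is eventually at most $\mu$. The pairs $(h-\mu^2b_i,b_i)$ then
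form an approximating sequence with $h-\mu^2b_1-\bar x_n\to0$. Thus
Lemma~\ref{l:average} applies to the weakly null sequences $(x_{1,n}-z)_n$
that come from approximating sequences. For each $\tau>0$, it provides an
approximating sequence with $\limsup\|x_{1,n}-z\|\le\tau$. The corresponding
minimizer is a point of $Z$ within distance $2\tau$ of $z$.

(iii): Fix $z\in Z$, and put
$W_n=\|a_n-z\|^2+\sum_{k\ge1}2^{-k}\|u_{k,n}-z\|^2$. Apply convexity to
$a_{n+1}$ and \eqref{e:strong} to the points $u_{k,n+1}$. The result is
\[
W_{n+1}\le W_n+\|h_n-z\|^2-\|a_n-z\|^2-\frac c4\sum_{k\in I_n}2^{-k}k^{-2}.
\]
By step~1, $\|G_{\mu_n}h_n-z\|^2\le(1+2^{-n})\|a_n-z\|^2+2^{1-n}$. Hence
Lemma~\ref{l:energy} gives
\begin{equation}\label{e:W}
W_{n+1}\le(1+2^{-n})W_n+2^{1-n}+c\mu_n\big(R^2-|b_n|^2\big)
-\frac c4\sum_{k\in I_n}2^{-k}k^{-2}.
\end{equation}
Because $W_n\ge0$ and $\prod_n(1+2^{-n})<\infty$, the following holds: if
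the positive parts of $\mu_n(R^2-|b_n|^2)$ are summable, then $(W_n)_n$ is
bounded, and the negative parts and the last terms of \eqref{e:W} are
summable too.

The sum of $\mu_n$ over the successful rounds is at most $2$. Suppose that
$\sum_n\mu_n=\infty$. Then $|b_n|^2\ge R^2+1$ in all late unsuccessful
rounds. By the preceding observation, the sum of $\mu_n$ over these rounds
is finite as well, which is a contradiction. So $\sum_n\mu_n<\infty$.

It follows that $(a_n)_n$ is bounded and that each $k$ belongs to only
finitely many sets $I_n$. Thus $u_{k,n}$ is eventually constant in $n$, and
$h_n$ eventually stays within $1/k$ of it. Hence $(h_n)_n$ is a Cauchy
sequence. Since $\mu_n\to0$, infinitely many rounds are successful. Along
these, $(b_n)$ is bounded and
$\sum_ib_{i,n}=\mu_n(G_{\mu_n}h_n-h_n)\to0$. By \eqref{e:G} and
\eqref{e:closed}, $\lim h_n\in Z$.
\end{proof}

The next lemma shows that the obstructions in the spaces~(a) and~(b) to
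convexity of $Z$, to existence of a zero, and to convergence all come from
the lack of maximality of the sum.

\begin{lemma}\label{l:maximal}
Let $X$ be of class $(p,q)$, and suppose that $A_1,\ldots,A_N$ and
$S=A_1+\cdots+A_N$ are $m$-accretive. Then $Z$ is convex, and it is nonempty
if an approximating sequence exists. Put $\lambda_n=1/(n+2)$ and
$\alpha_n=\lambda_n^{(1+p)/2}$. If $Z\ne\varnothing$, then the solutions of
\begin{equation}\label{e:tikhonov}
h_n=\frac{1-\alpha_n}{N}\sum_iJ_{\lambda_nA_i}h_n
\end{equation}
converge in norm to a point of $Z$.
\end{lemma}

\begin{proof}
The set $Z$ is convex because it is the fixed point set of the nonexpansive
map $J_S$ on a strictly convex space. Suppose that a bounded sequence
$(v_n)_n$ satisfies
\begin{equation}\label{e:minty}
\limsup_n\scal{y}{j(v_n-x)}\le0\qquad\text{for all }(x,y)\in\gr S .
\end{equation}
Let $\mathcal U$ be a free ultrafilter on $\NN$, and let $a$ be the unique
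minimizer of $\phi=\lim_{\mathcal U}\|v_n-\cdot\|^2$. Take $x=J_Sa$ and
$y=a-x$. Since $\|v_n-a\|^2\ge\|v_n-x\|^2-2\scal{y}{j(v_n-x)}$, we get
$\phi(x)\le\phi(a)$. Hence $x=a$, that is, $a\in Z$. For an approximating
sequence, $v_n=x_{1,n}$ satisfies \eqref{e:minty}, by accretivity and the
uniform continuity of $j$ on bounded sets. This proves the second assertion.

The bound on the modulus of smoothness gives a constant $D$ such that
\[
\|v\|\,\|v+u\|\le\|v\|^2+\scal{u}{j(v)}+D\|u\|^p\|v\|^{2-p}
\qquad\text{for all }u,v\in X .
\]
Let $y_i\in A_ix$ and $y=\sum_iy_i$. Then
$\|J_{\lambda_nA_i}h_n-x\|\le\|h_n-x-\lambda_ny_i\|$. Subtract $x$ from
\eqref{e:tikhonov} and apply $j(h_n-x)$ to obtain
\begin{equation}\label{e:reich}
\alpha_n\scal{h_n}{j(h_n-x)}
+\frac{(1-\alpha_n)\lambda_n}{N}\scal{y}{j(h_n-x)}
\le O\big(\lambda_n^p\|h_n-x\|^{2-p}\big).
\end{equation}
Note that $\lambda_n^p=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$. Taking
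$x\in Z$ and $y=0$, we find that $(h_n)_n$ is bounded and that
$\limsup\scal{h_n}{j(h_n-x)}\le0$ for all $x\in Z$. In turn, \eqref{e:reich}
shows that $v_n=h_n$ satisfies \eqref{e:minty}. So the minimizer $a$ lies in
$Z$. Since the derivative of $\phi$ vanishes at $a$, we have
$\lim_{\mathcal U}\scal{a}{j(h_n-a)}=0$. Therefore
$\lim_{\mathcal U}\|h_n-a\|^2\le0$. Two such limits $a$ and $a'$ satisfy
$\scal{a}{j(a-a')}\le0$ and $\scal{a'}{j(a'-a)}\le0$, so they coincide.
\end{proof}

\begin{corollary}\label{c:main}
Let $1<p\le2\le q<\infty$. Each of the following statements holds for all
spaces $X$ of class $(p,q)$, all $N$, and all $m$-accretive operators
$A_1,\ldots,A_N$ on $X$ if and only if $p=q=2$.
\begin{enumerate}
\item The set $Z$ is convex.
\item If an approximating sequence exists, then $Z\ne\varnothing$.
\item Some splitting method, depending only on $X$ and $N$, converges in
norm to a point of $Z$ whenever $Z\ne\varnothing$.
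\item Some splitting method, depending only on $X$ and $N$, converges weakly
to a point of $Z$ whenever $Z\ne\varnothing$.
\end{enumerate}
For families whose sum is $m$-accretive, all four statements hold for every
$p$ and $q$.
\end{corollary}

\begin{proof}
If $p=q=2$, use Theorem~\ref{t:quadratic}. The space~(a) is of class $(p,q)$
if $p<2$, and the space~(b) is of class $(p,q)$ if $q>2$. In both, all four
statements fail by Corollaries~\ref{c:fail} and~\ref{c:nomethod}. The last
assertion follows from Lemma~\ref{l:maximal}, because finitely many steps of
the Picard iteration solve \eqref{e:tikhonov} to any prescribed accuracy.
\end{proof}

\begin{remark}
Eckstein and Svaiter \cite[Proposition~A.1]{EckSvai} proved
\eqref{e:principle} in Hilbert space for maximal monotone sums. Bauschke
\cite{Bau09} removed that hypothesis by a reduction to Browder's principle
\cite{Browder}. His result was extended in \cite{Bau13,BarCamPha}, and a
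variant underlies the asynchronous methods of \cite{ComEck}. All of this
work is Hilbertian. Corollary~\ref{c:fail} shows that, unlike Browder's
principle, neither Bauschke's result nor the original proposition extends to
uniformly convex spaces. The same examples rule out an extension of
\cite[Theorem~2]{Bau09} to projections of norm one in such spaces. The
example in the space~(c) also shows that the continuity hypothesis of
Theorem~\ref{t:continuous} cannot be dropped for even one operator.
\end{remark}

\begin{remark}
For monotone operators from a reflexive space to its dual, projective
splitting does extend \cite{ComNgu}. For accretive operators, the
forward--backward methods of \cite{LMWX} require a cocoercivity-type
condition on one of the two operators.
Corollary~\ref{c:nomethod} shows that, in a general uniformly convex and
uniformly smooth space, some hypothesis beyond the existence of a zero is
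unavoidable. It differs from the impossibility theorems of Ryu \cite{Ryu}
and of Malitsky and Tam \cite{MalTam}, which concern schemes of a prescribed
algebraic form with limited storage. Here neither the form of the method nor
its memory is restricted.
\end{remark}

\begin{remark}
Several ingredients of the positive results are classical.
Lemma~\ref{l:average} is Kakutani's averaging argument \cite{Kakutani}. That
nonexpansive maps are almost affine where they are almost isometric goes
back to Browder \cite{Browder} and Bruck \cite{Bruck}. The reflection in the
proof of Theorem~\ref{t:continuous} lets us apply this idea to each summand.
Bounding Yosida approximations in order to solve a sum is the method of
Brezis, Crandall and Pazy \cite{BrCrPa}, and Lemma~\ref{l:maximal} adapts
Reich's argument \cite{Reich}. In Hilbert space the convexity of $Z$ is
known \cite{BBHM,EckSvai}. Step~3 of our method serves only to obtain
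convergence in norm. Even the Douglas--Rachford method for two normal cones
in Hilbert space need not converge in norm \cite{BuiLuoWang}.
\end{remark}

\begin{remark}
Spaces of class $(2,2)$ are isomorphic to Hilbert spaces by Kwapie\'n's
theorem \cite{Kwapien}, but Theorem~\ref{t:quadratic} does not reduce to the
Hilbert case by renorming. Indeed, the pair in the space~(c) violates
\eqref{e:principle}, so no equivalent inner product makes both of its
operators monotone. Corollary~\ref{c:main} is a statement about whole
classes of spaces. It makes no claim about particular spaces outside the
class $(2,2)$, such as $L^p$. Finally, the minimizer in
Theorem~\ref{t:quadratic}(ii) equals the weak limit $z$ when $X$ is a
Hilbert space. We do not know whether $z$ belongs to $Z$ itself, and not
only to its closure, in every space of class $(2,2)$.
\end{remark}

\begin{thebibliography}{99}
\small

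\bibitem{Barbu} V.~Barbu, \emph{Nonlinear Differential Equations of Monotone
Types in Banach Spaces}, Springer, 2010.

\bibitem{BarCamPha} S.~Bartz, R.~Campoy, and H.M.~Phan, Demiclosedness
principles for generalized nonexpansive mappings, \emph{J.\ Optim.\ Theory
Appl.}\ 186 (2020), 759--778.

\bibitem{Bau09} H.H.~Bauschke, A note on the paper by Eckstein and Svaiter
on ``General projective splitting methods for sums of maximal monotone
operators'', \emph{SIAM J.\ Control Optim.}\ 48 (2009), 2513--2515.

\bibitem{Bau13} H.H.~Bauschke, New demiclosedness principles for (firmly)
nonexpansive operators, in \emph{Computational and Analytical Mathematics},
Springer, 2013; arXiv:1103.0991.

\bibitem{BBHM} H.H.~Bauschke, R.I.~Bo\c{t}, W.L.~Hare, and W.M.~Moursi,
Attouch--Th\'era duality revisited: paramonotonicity and operator splitting,
\emph{J.\ Approx.\ Theory} 164 (2012), 1065--1084.

\bibitem{BrCrPa} H.~Brezis, M.G.~Crandall, and A.~Pazy, Perturbations of
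nonlinear maximal monotone sets in Banach space, \emph{Comm.\ Pure Appl.\
Math.}\ 23 (1970), 123--144.

\bibitem{Browder} F.E.~Browder, Semicontractive and semiaccretive nonlinear
mappings in Banach spaces, \emph{Bull.\ Amer.\ Math.\ Soc.}\ 74 (1968),
660--665.

\bibitem{Bruck} R.E.~Bruck, A simple proof of the mean ergodic theorem for
nonlinear contractions in Banach spaces, \emph{Israel J.\ Math.}\ 32 (1979),
107--116.

\bibitem{BuiLuoWang} M.N.~B\`ui, H.~Luo, and X.~Wang, The Douglas--Rachford
algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

\bibitem{ComEck} P.L.~Combettes and J.~Eckstein, Asynchronous
block-iterative primal-dual decomposition methods for monotone inclusions,
\emph{Math.\ Program.}\ 168 (2018), 645--672.

\bibitem{ComNgu} P.L.~Combettes and Q.V.~Nguyen, Solving composite monotone
inclusions in reflexive Banach spaces by constructing best Bregman
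approximations from their Kuhn--Tucker set, \emph{J.\ Convex Anal.}\ 23
(2016), 481--510.

\bibitem{EckSvai} J.~Eckstein and B.F.~Svaiter, General projective splitting
methods for sums of maximal monotone operators, \emph{SIAM J.\ Control
Optim.}\ 48 (2009), 787--811.

\bibitem{GoeRei} K.~Goebel and S.~Reich, \emph{Uniform Convexity, Hyperbolic
Geometry, and Nonexpansive Mappings}, Marcel Dekker, 1984.

\bibitem{Kakutani} S.~Kakutani, Weak convergence in uniformly convex spaces,
\emph{T\^ohoku Math.\ J.}\ 45 (1939), 188--193.

\bibitem{Kechris} A.S.~Kechris, \emph{Classical Descriptive Set Theory},
Springer, 1995.

\bibitem{Kwapien} S.~Kwapie\'n, Isomorphic characterizations of inner
product spaces by orthogonal series with vector valued coefficients,
\emph{Studia Math.}\ 44 (1972), 583--595.

\bibitem{LMWX} G.~L\'opez, V.~Mart\'in-M\'arquez, F.~Wang, and H.-K.~Xu,
Forward-backward splitting methods for accretive operators in Banach spaces,
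\emph{Abstr.\ Appl.\ Anal.}\ 2012, Article ID 109236.

\bibitem{MalTam} Y.~Malitsky and M.K.~Tam, Resolvent splitting for sums of
monotone operators with minimal lifting, \emph{Math.\ Program.}\ 201 (2023),
231--262.

\bibitem{Martin} R.H.~Martin, Jr., A global existence theorem for autonomous
differential equations in a Banach space, \emph{Proc.\ Amer.\ Math.\ Soc.}\
26 (1970), 307--314.

\bibitem{Reich} S.~Reich, Strong convergence theorems for resolvents of
accretive operators in Banach spaces, \emph{J.\ Math.\ Anal.\ Appl.}\ 75
(1980), 287--292.

\bibitem{Ryu} E.K.~Ryu, Uniqueness of DRS as the 2 operator
resolvent-splitting and impossibility of 3 operator resolvent-splitting,
\emph{Math.\ Program.}\ 182 (2020), 233--273.

\bibitem{Xu} H.-K.~Xu, Inequalities in Banach spaces with applications,
\emph{Nonlinear Anal.}\ 16 (1991), 1127--1138.

\end{thebibliography}

\end{document}
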